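# Asymptotic optimality and rigidity of Euclidean hub-and-spoke networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous models of hub location prescribe the architecture of a network and then optimize the positions of its hubs. We show that, under a limit on the number of hops, the architecture itself follows from minimizing length. Suppose that $N$ cities are evenly spread over a convex planar region (independent uniform points qualify), and fix $D\ge 2$. Consider all graphs, with additional vertices allowed, that join almost every pair of cities by at most $D$ edges. We determine the least total length of such a graph up to a factor $1+o(1)$ as $N\to\infty$. It is attained by a hierarchy of honeycombs whose backbone is a star when $D$ is even and a complete graph when $D$ is odd. We also prove that every asymptotically optimal graph agrees, apart from edges of negligible total length, with a hub-and-spoke network that contains almost all of the cities. For $D=3$, these results disprove a conjecture of Aldous on the optimal constant, supply the correct constant, and confirm his speculation that near-optimal networks are rigid. They also close the 15% gap in Carlsson and Jia's analysis of the complete-graph backbone.

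## 1 Introduction

A hub-and-spoke network saves on construction by making its users transfer. Most mathematical models of such networks build in three restrictions (compare the classification in [12]):

1. *Single allocation*: each node is attached to one hub at the next level.
2. *No shortcuts*: there are no edges that bypass the hierarchy.
3. *A prescribed backbone*: the highest hubs are joined in a pattern chosen in advance.

Carlsson and Jia [3] ask where the hubs should go once these choices have been made. Their answer leaves open whether the choices are right. A city attached to two hubs pays for an extra spoke, for example, but if all cities do this then most backbone edges become unnecessary.

In this paper we remove all three restrictions. Given a set $V$ of $N$ cities in a convex region $R$ and an integer $D\ge2$, we study the problem

$$\underset{G}{\text{minimize}}\ \operatorname{len}(G)\quad\text{s.t. any two cities are joined in } G \text{ by at most } D \text{ edges.}\tag{1}$$

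Here $G$ is any finite graph whose vertices are points of the plane, and $\operatorname{len}(G)$ is the total Euclidean length of its edges. Vertices other than the cities may be added freely.

Our results hold for fixed $D$ and evenly spread cities, as $N\to\infty$. In Part I we find the optimal value of (1), including its leading constant, and show that a hub-and-spoke network attains it (Theorem 3). The lower bound holds even if a vanishing fraction of pairs is left unserved. In Part II we prove that every asymptotically optimal network obeys all three restrictions, up to negligible exceptions (Theorem 11). For odd $D$ we also determine the number and spatial distribution of its highest hubs.

The proof first finds a hierarchy of levels inside an arbitrary short network. Two geometric lemmas then show that multiple allocation is strictly wasteful, one for the lower levels and one for the root.

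### Related work

The closest work is that of Aldous [1]. In our scaling, he proved that three-hop networks need length of order $N^{4/5}$, and he outlined the orders to be expected for more hops. He conjectured that a complete graph on a uniform honeycomb has the optimal constant (his Conjecture 2). He also speculated that every near-optimal network has a highly connected core of about $N^{2/5}$ hubs (his Section 3.1). His model penalizes detours as well as hops. This makes no difference for odd $D$, whereas our results for even $D$ concern hops alone.

Carlsson and Jia [3] saw that hubs should crowd toward the center of the region. For a complete-graph backbone they obtained a "less contracted honeycomb" that is within a factor $2^{1/5}$ of optimal. They also derived a cost formula for multi-level stars (their Theorem 9). Our constant for even $D$ is a case of that formula, and our construction follows theirs. The new content is the lower bound over all graphs, the exact constant for odd $D$, and rigidity.

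Clementi et al. [6] found the order of magnitude of the shortest bounded-depth spanning tree on random Euclidean points. Angel, Flaxman and Wilson [2] studied such trees with independent edge weights. Hub structure has been observed in numerically optimized spatial networks [8] and derived in a symmetric, non-spatial economic model [10]. Chen and Xie [4] recently found the sharp asymptotic cost when the backbone is prescribed to be a tour.

Our Lemma 4 adapts the clustered randomized rounding of Chudak and Shmoys [5]. We also use Helly's theorem [11] and Fejes Tóth's moment theorem [7, 9].

### Network topologies

Let $m=\lfloor D/2\rfloor$. A *hub-and-spoke network of type $D$* is one of the following graphs.

**Star backbone ($D=2m$).** A rooted tree of depth at most $m$.

**Complete backbone ($D=2m+1$).** A collection of disjoint rooted trees of depth at most $m$, together with all edges between their roots.

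In either graph, any two vertices are joined by at most $D$ edges.

### Notational conventions

The region $R$ is compact and convex, with area $1$. We write $d(x,X)$ for the distance from a point to a set, and $\mathrm{CG}(X)$ for the length of the complete graph on $X$. We set $\alpha_q=\int_{\mathrm{Hex}(1)}\|x\|^q\,dx$, where $\mathrm{Hex}(a)$ is a regular hexagon of area $a$ centered at the origin.

Limits are taken as $N\to\infty$, possibly along a subsequence, with $R$ and $D$ fixed. We suppress the index $N$. "Almost all" cities or pairs means all but a fraction $o(1)$. A sequence of networks is *$D$-hop* if almost all pairs of cities are joined by at most $D$ edges. A city that is absent from a network counts as an isolated vertex.

The relevant scales are

$$\gamma=\begin{cases}2^{m-1}/(2^m-1)&D=2m,\\ 2^{m+1}/(2^{m+2}-3)&D=2m+1,\end{cases}\qquad L=N^\gamma,\qquad r_1=L/N,\qquad r_{j+1}=Lr_j^2 .$$

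Thus $r_j=L^{2^j-1}/N^{2^{j-1}}$, and $r_j$ will be the typical length of the $j$th hop. Since $\gamma>1/2$, the quantities $Nr_1^2$ and $r_{j+1}/r_j$ are positive powers of $N$. We have $r_m=1$ for even $D$ and $r_m=L^{-1/4}$ for odd $D$.

The cities are *evenly spread* if there are numbers $\epsilon\to0$ and measurable maps $\tau:R\to V$ such that each city receives area $1/N$, and $\|x-\tau(x)\|\le\epsilon r_1$ outside a set of area $\epsilon$. **We assume this throughout.** Independent uniform cities are almost surely evenly spread. Indeed, by Chernoff's bound, all grid squares in $R$ of side $s=(r_1/\sqrt N)^{1/2}$ contain $(1+o(1))Ns^2$ cities.

The definition implies that, for a finite set $Z$ and $s\ge\epsilon r_1$,

$$\text{the fraction of cities within distance } s \text{ of } Z \text{ is at most } 4\pi s^2|Z|+\epsilon .\tag{2}$$

# Part I. Asymptotic analysis

## 2 The optimal value of (1)

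We use the following form of the moment theorem [7, 9].

**Theorem 1.** *If $B$ is a square, $X$ is a set of $k\ge1$ points in the plane, and $h:[0,\infty)\to[0,\infty)$ is nondecreasing, then*

$$\int_B h(d(x,X))\,dx\ \ge\ k\int_{\mathrm{Hex}(\operatorname{Area}(B)/k)}h(\|x\|)\,dx .$$

The next lemma identifies the best density of hubs for a complete backbone.

**Lemma 2.** *Let $0<q\le1$ and let $\Omega$ be a bounded measurable planar set. Let $K$ be a bounded, measurable, symmetric, nonnegative kernel on $\Omega$ with $\inf_x\int_\Omega K(x,y)\,dy>0$. The equation*

$$f(x)^{-(q+2)/2}=\int_\Omega K(x,y)f(y)\,dy\tag{3}$$

*has exactly one solution $f^*$ that is bounded above and away from zero. Among positive integrable functions, and up to null sets, it is the unique minimizer of*

$$J_K(f)=\frac2q\int_\Omega f^{-q/2}+\frac12\int_\Omega\int_\Omega K(x,y)f(x)f(y)\,dx\,dy .$$

*The minimum value is $(2/q+1/2)\int_\Omega (f^*)^{-q/2}$.*

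*Proof.* The map $f\mapsto(\int K(\cdot,y)f(y)\,dy)^{-2/(q+2)}$ is a contraction of ratio $2/(q+2)$ in the complete metric $\sup|\log f-\log g|$. This gives $f^*$.

Suppose that $f=f^*e^w$ is integrable and $J_K(f)<\infty$. Then $w$ is integrable. Applying $e^a\ge1+a$ to both terms and using (3), we find

$$J_K(f)-J_K(f^*)\ge-\int (f^*)^{-q/2}w+\iint K(x,y)f^*(x)f^*(y)w(x)\,dx\,dy=0 .$$

Equality requires $w=0$ almost everywhere. The minimum value follows from (3). □

For $\Omega=R$ and $K(x,y)=\|x-y\|$, we write $J$ for the functional and $f_q$ for its minimizer, which is continuous by (3). Set

$$q_j=\frac1{2^j-1},\qquad b_0=1,\qquad b_j=\prod_{i=1}^j\left(\frac{\alpha_{q_i}}2\right)^{1-2^{-i}},$$

and define

$$C_D=\begin{cases}(2^m-1)\,b_{m-1}^{2\gamma}\displaystyle\min_y\int_R\|x-y\|^{q_m}dx&D=2m,\\[3mm] \dfrac{2^{m+2}-3}{2}\,b_m^{2\gamma}\displaystyle\int_R f_{q_m}(x)^{-q_m/2}dx&D=2m+1 .\end{cases}$$

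**Theorem 3.** *Fix $D\ge2$, and let the cities be evenly spread over a convex region $R$ of unit area.*

*(a) There are hub-and-spoke networks of type $D$ that contain all the cities and have length at most $(C_D+o(1))N^\gamma$.*

*(b) Every $D$-hop sequence of networks has length at least $(C_D-o(1))N^\gamma$.*

*In particular, the optimal value of (1) is asymptotic to $C_DN^\gamma$.*

Both bounds use the coefficients

$$W_j=(2^j-1)\left(b_{j-1}\sqrt N\right)^{2^j/(2^j-1)} .$$

We have $W_1=N$, and $W_jr_j^{q_j}$ is a constant multiple of $L$. Differentiation gives, for $p>0$,

$$\min_{f>0}\left\{\alpha_{q_j}W_jf^{-q_j/2}+pf\right\}=W_{j+1}\,p^{q_{j+1}},\tag{4}$$

with minimizer $f=(q_j\alpha_{q_j}W_j/2p)^{2/(q_j+2)}$. The left side is the cost per unit area of a honeycomb of density $f$ whose hubs each cost $p$.

For even $D$, we have $C_DL=W_m\min_y\int_R\|x-y\|^{q_m}dx$. For odd $D$, put $q=q_m$ and $t=(b_m\sqrt N)^\gamma$, which is a constant multiple of $r_m^{-2}$. Then

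$$\alpha_qW_m\,t^{-q/2}=\frac2q\,t^2,\qquad C_DL=t^2J(f_q).\tag{5}$$

## 3 Upper bounds

Tile the plane by regular hexagons of area $1/f$. A *patch of density $f$* for a square $B$ of side $s$ consists of the centers of the hexagons that meet $B$. Every point of $B$ is within $f^{-1/2}$ of the patch. If $s^2f\to\infty$, a patch $X$ satisfies

$$|X|=(1+o(1))s^2f,\qquad \int_Bd(x,X)^q\,dx\le(1+o(1))\alpha_qs^2f^{-q/2}.$$

*Proof of Theorem 3(a).* We construct hub sets $X_m,\dots,X_1$ such that $d(x,X_j)=\mathcal O(r_j)$ on $R$.

For even $D$, let $X_m$ consist of a minimizing point $y$ in the definition of $C_D$. For odd $D$, take the grid squares $B$ of side $\sqrt{r_m}$ that meet $R$. Give each a patch of density $tf_{q_m}(x_B)$, where $x_B\in B\cap R$, and let $X_m$ be the union of the patches. In both cases, using (5) when $D$ is odd,

$$W_m\int_Rd(x,X_m)^{q_m}dx+\mathrm{CG}(X_m)\le(C_D+o(1))L .$$

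Fix $\delta>0$ and suppose that $X_{j+1}$ has been built. For each grid square $B$ of side $s=\sqrt{r_jr_{j+1}}$ that meets $R$, set

$$p_B=\max_{x\in B}d(x,X_{j+1})+\delta r_{j+1}.$$

The minimizing density in (4) for $p=p_B$ has order $r_j^{-2}$, uniformly in $B$. Let $X_j$ be the union of patches with these densities. For large $N$, each point of the patch for $B$ is within $p_B$ of $X_{j+1}$. Hence

$$\begin{aligned}W_j\int_Rd(x,X_j)^{q_j}dx+\sum_{v\in X_j}d(v,X_{j+1})&\le(1+o(1))W_{j+1}\sum_Bs^2p_B^{q_{j+1}}\\&\le W_{j+1}\int_Rd(x,X_{j+1})^{q_{j+1}}dx+(c\,\delta^{q_{j+1}}+o(1))L,\end{aligned}$$

where $c$ does not depend on $\delta$. Since the cities are evenly spread and $d(\cdot,X_1)=\mathcal O(r_1)$, we also have

$$\sum_{u\in V}d(u,X_1)\le W_1\int_Rd(x,X_1)\,dx+o(L).$$

Perturb the hubs slightly so that all vertices are distinct. Join each city to a nearest point of $X_1$, join each point of $X_j$ to a nearest point of $X_{j+1}$, and join all pairs in $X_m$. Adding the inequalities above and letting $\delta\to0$ slowly proves the claim. □

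The hubs in this construction do not depend on the positions of the cities. For odd $D$, each route exceeds the straight-line distance by only $o(1)$.

## 4 Lower bounds

### 4.1 Multiple allocation

For a finite list of nonnegative numbers with two largest entries $d_1\ge d_2$, define its *discounted sum* to be $d_1+\frac34d_2$. Missing entries count as zero. The discounted sum cannot decrease when entries are added or increased, and it is subadditive under concatenation of lists.

Let $P(x,S)$ be the discounted sum of the distances from $x$ to the points of a finite set $S$. The next three lemmas say that using several hubs brings no advantage, even at this reduced price. The discount will yield rigidity in Part II.

Given nonnegative weights $z_h$ on a finite set $H$, we call $S\subseteq H$ *heavy* if $z(S):=\sum_{h\in S}z_h\ge1$.

**Lemma 4.** *Let $H$ be a finite planar set with weights $z_h\in[0,1]$ and $z(H)\ge1$. There is a random nonempty set $X\subseteq H$ such that $\Pr(h\in X)=z_h$ for all $h$, and*

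$$\mathbf E\,d(x,X)\le P(x,S)\quad\text{for every point } x \text{ and every heavy set } S .$$

*Proof.* Go through the heavy sets in order of increasing diameter, keeping each one that is disjoint from those already kept. Call the kept sets *clusters*. Every heavy set $S$ meets a cluster whose diameter is at most $\operatorname{diam}(S)$.

Put $z'_h=z_h/z(Q)$ if $h$ lies in a cluster $Q$, and $z'_h=0$ otherwise. Choose $e_h\in[0,1]$ with $(1-z'_h)(1-e_h)=1-z_h$. To form $X$, select one point from each cluster according to $z'$, and then add each $h\in H$ with probability $e_h$. All choices are independent. Then $\Pr(h\in X)=z_h$, and for $U\subseteq H$,

$$\Pr(X\cap U=\emptyset)=\prod_Q\bigl(1-z'(U\cap Q)\bigr)\prod_{h\in U}(1-e_h)\le\prod_{h\in U}(1-z_h).\tag{6}$$

Fix $x$ and a heavy set $S$. If $S$ is a single point, that point always lies in $X$. Otherwise, let $d_1\ge d_2$ be the two largest distances from $x$ to $S$, and let $a\in S$ be at distance $d_1$. Put $w=1-z_a$, so that $z(S\setminus\{a\})\ge w$.

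Let $p$ be the probability that $X$ meets $S\setminus\{a\}$, and let $p_0$ be the probability that $X$ misses $S$. By (6),

$$p_0\le we^{-w}\le1-e^{-w}\le p,\qquad p_0\le1/e .$$

Since $X$ meets every cluster, we always have $d(x,X)\le d_1+\operatorname{diam}(S)\le2d_1+d_2$. Therefore

$$\begin{aligned}\mathbf E\,d(x,X)&\le pd_2+(1-p-p_0)d_1+p_0(2d_1+d_2)\\&=d_1-(p-p_0)(d_1-d_2)+2p_0d_2\ \le\ d_1+\tfrac2e\,d_2 .\end{aligned}$$

This suffices because $2/e<3/4$. □

**Lemma 5.** *Let $0<q\le1$ and $0\le\eta<\alpha_q$. Let $B$ be a square of side $s$, and let $E\subseteq B$ have area at least $(1-\eta)s^2$. Suppose that a finite set carries nonnegative weights of total $k$. Let $g$ be a measurable function such that, for each $x\in E$, there are a point $u$ and a heavy set $S$ with $g(x)\ge\|x-u\|+P(u,S)$. Then*

$$\int_Eg^q\ge(\alpha_q-\eta)\,s^{2+q}\,k^{-q/2}.$$

*Proof.* Truncating the weights at $1$ preserves the heavy sets, so we may take $X$ from Lemma 4. Then $\mathbf E|X|\le k$ and $\mathbf E\,d(x,X)\le g(x)$ on $E$. By concavity, $\mathbf E\,d(x,X)^q\le g(x)^q$.

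For each outcome, put $M=s/\sqrt{|X|}$, which exceeds the circumradius of $\mathrm{Hex}(M^2)$. Theorem 1 with $h(r)=\min\{r,M\}^q$ gives

$$\int_Ed(x,X)^q\,dx\ge\int_B\min\{d(x,X),M\}^q\,dx-\eta s^2M^q\ge(\alpha_q-\eta)s^{2+q}|X|^{-q/2}.$$

Take expectations and use the convexity of $k\mapsto k^{-q/2}$. □

**Lemma 6.** *Let $S_1,\dots,S_k$ be nonempty finite planar sets, any two of which intersect. For any points $u_1,\dots,u_k$, there is a point $y$ with $\|u_i-y\|\le P(u_i,S_i)$ for all $i$.*

*Proof.* We seek a common point of $k$ disks, so by Helly's theorem it suffices to treat $k=3$. If the three sets share a point, take that point.

Otherwise, choose $a\in S_2\cap S_3$, $b\in S_1\cap S_3$ and $c\in S_1\cap S_2$. These points are distinct. Let $y$ be the incenter of $abc$, or the middle point if they are collinear. Each side subtends an obtuse angle at the incenter. In both cases, then, $y$ lies in every closed disk that has a side as its diameter.

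If $o$ is the midpoint of $bc$, the parallelogram law gives

$$\|u_1-y\|\le\|u_1-o\|+\tfrac12\|b-c\|\le\sqrt{2\|u_1-o\|^2+\tfrac12\|b-c\|^2}=\sqrt{\|u_1-b\|^2+\|u_1-c\|^2}.$$

This is at most $P(u_1,S_1)$, since $\sqrt{d_1^2+d_2^2}\le d_1+d_2/2$ whenever $d_1\ge d_2\ge 0$. The other two indices are symmetric. □

### 4.2 Finding levels in an arbitrary network

Let $S_j(u)$ be the total length of the edges that have an endpoint within $j-1$ hops of the city $u$. Every vertex within $j$ hops of $u$ is at distance at most $S_j(u)$ from it. The next lemma develops the counting argument of [1, Lemma 8].

**Lemma 7.** *Suppose that $\operatorname{len}(G)=\mathcal O(L)$. For each fixed $j$ and any $\omega\to\infty$, almost all cities satisfy $S_j(u)\le\omega r_j$.*

*Proof.* Let $\theta_j(a)$ be the upper limit of the fraction of cities with $S_j(u)>ar_j$. It suffices to show that $\theta_j(a)\to0$ as $a\to\infty$. For $j=1$ this is Markov's inequality, since the average of $S_1$ is at most $2\operatorname{len}(G)/N=\mathcal O(r_1)$.

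Suppose that $S_j(\tau(x))\le ar_j$ and $\|x-\tau(x)\|\le r_j$. Then $S_{j+1}(\tau(x))$ is at most the total length of the edges with an endpoint within $(a+1)r_j$ of $x$. The integral of that total over $x$ is at most $2\pi(a+1)^2r_j^2\operatorname{len}(G)$. Since $r_{j+1}=Lr_j^2$, it follows that

$$\theta_{j+1}(a')\le\theta_j(a)+\mathcal O\bigl((a+1)^2/a'\bigr),$$

and induction finishes the proof. □

Let $\Lambda\to\infty$ with $\Lambda\le\log N$, and suppose that each vertex has been given a *level* in $\{0,\dots,m\}$. A *$j$-link* is an edge between levels $j-1$ and $j$ whose length lies in $[r_j/\Lambda,\Lambda r_j]$. For odd $D$, a *trunk* is an edge between two vertices of level $m$.

**Proposition 8.** *If $\operatorname{len}(G)=\mathcal O(L)$, then levels can be assigned so that almost all pairs of cities $(u,u')$ have two properties:*

*(i) no path of fewer than $D$ edges joins them;*

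*(ii) in every path of $D$ edges from $u$ to $u'$, the $j$th edge is a $j$-link traversed upward, for $j=1,\dots,m$.*

*Proof.* Choose $\omega\to\infty$ with $\omega^2\le\min\{1/\epsilon,\Lambda/2\}$. Put $\rho=\omega^{-2}$, $n=\lceil D/2\rceil$ and $r_0=0$. For both parities of $D$, we have $r_n=r_m^{-2}$ and $\omega r_{n-1}=o(\rho)$. We also have $\omega r_{j-1}=o(\rho r_j)$ for $1\le j\le m$. Call a city *regular* if $S_j(u)\le\omega r_j$ for all $j\le n$. Almost all cities are regular, by Lemma 7.

*The middle of a path.* For regular $u$, let $Z(u)$ be the set of vertices that are within $n$ hops of $u$ and at distance at least $\rho$ from it. Each is the far end of its own edge of length at least $\rho/2$ counted in $S_n(u)$. Thus

$$|Z(u)|\le2\omega^3r_m^{-2}.$$

By (2), almost all pairs $(u,u')$ consist of regular cities with

$$\|u-u'\|\ge3\rho,\qquad d(u,Z(u'))>\rho r_m,\qquad d(u',Z(u))>\rho r_m .$$

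We consider only such pairs. Write a path of at most $D$ edges as $u=v_0,\dots,v_D=u'$, repeating $u$ at the start if the path is shorter than $D$. We claim that $v_m\in Z(u')$.

For odd $D$, this holds because $\|u-v_m\|\le\omega r_m=o(\rho)$. For even $D$, the vertex $v_m$ is at distance at least $\rho$ from one of the two cities, so it lies in $Z(u')$ or in $Z(u)$. In the second case $\|u'-v_m\|>\rho r_m=\rho$, so it lies in $Z(u')$ as well.

The claim gives $\|u-v_m\|>\rho r_m>\omega r_{m-1}$. Hence $v_m$ is not within $m-1$ hops of $u$, which proves (i).

*The levels.* Let $H_m$ be the set of vertices that lie in $Z(u')$ for at least $N/\omega^4$ regular cities $u'$. For $1\le j<m$, let $H_j$ be the set of endpoints of edges of length at least $\rho r_{j+1}/2$. Then $H_1\supseteq\dots\supseteq H_m$, and

$$|H_m|\le2\omega^7r_m^{-2},\qquad |H_j|=\mathcal O\bigl(\rho^{-1}r_j^{-2}\bigr)\quad(j<m).$$

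The level of a vertex is the largest $j$ for which it lies in $H_j$, or $0$ if there is none.

A regular city $u$ has at most $2\omega^3$ vertices that are within $m$ hops of it and farther away than $\rho r_m$, because $S_m(u)\le\omega r_m$. Each of these that is outside $H_m$ lies in $Z(u')$ for fewer than $N/\omega^4$ regular cities $u'$. After discarding at most $2N^2/\omega$ further pairs, we therefore always have $v_m\in H_m$.

By the size bounds and (2), almost all cities $u$ satisfy

$$u\notin H_1,\qquad d(u,H_j)>\rho r_j,\qquad d(u,H_{j+1})>\omega r_j\qquad(1\le j<m).$$

For such a city, suppose that $1\le j<m$ and $\|u-v_{j+1}\|>\rho r_{j+1}$. The edge $v_jv_{j+1}$ then has length at least $\rho r_{j+1}/2$. Thus $v_j\in H_j$, and so $\|u-v_j\|>\rho r_j$. Moreover $v_j\notin H_{j+1}$, because $\|u-v_j\|\le\omega r_j$.

Downward induction shows that each $v_j$ with $0\le j\le m$ has level exactly $j$. It also shows that the $j$th edge has length between $\rho r_j/2$ and $\omega r_j$. This proves (ii). □

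### 4.3 Eliminating one level at a time

Consider a network with assigned levels. For a city $u$ of level $0$, let $T_j(u)$ be the set of vertices reached from $u$ by ascending along a $1$-link, a $2$-link, and so on up to a $j$-link. For other cities, put $T_j(u)=\emptyset$. Every point of $T_j(u)$ is within $2\Lambda r_j$ of $u$.

Two cities are *compatible* if their sets $T_m$ intersect (for even $D$) or are joined by a trunk (for odd $D$).

Let $c(w)$ be the discounted sum of the lengths of the links that go up from $w$. Let $\ell_j$ be the sum of $c(w)$ over the vertices of level $j-1$. Let $\ell_{\rm top}$ be the total length of the trunks, which we take to be zero for even $D$. Define

$$\operatorname{len}^*(G)=\ell_1+\dots+\ell_m+\ell_{\rm top}\le\operatorname{len}(G).$$

**Proposition 9.** *If almost all pairs of cities are compatible, then $\operatorname{len}^*(G)\ge(C_D-o(1))L$.*

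This implies Theorem 3(b). Along a subsequence on which that bound failed, we would have $\operatorname{len}(G)=\mathcal O(L)$. Proposition 8, applied from both ends of each path, would then make almost all pairs compatible.

To prove Proposition 9, write $P_j(u)=P(u,T_j(u))$. Each $v\in T_{j+1}(u)$ is reached by a link $wv$ with $w\in T_j(u)$, and

$$\|u-v\|\le(1+2\Lambda^2r_j/r_{j+1})\|w-v\|.$$

Monotonicity and subadditivity of the discounted sum give, uniformly in $u$,

$$P_{j+1}(u)\le(1+o(1))\sum_{w\in T_j(u)}c(w).\tag{7}$$

A *$j$-assignment* is a sequence of measurable maps $\sigma:E\to V$ with three properties:

- $E\subseteq R$ has area $1-o(1)$;
- $\sup_{x\in E}\|x-\sigma(x)\|=o(r_j)$;
- the pairs $(x,y)\in E^2$ for which $\sigma(x)$ and $\sigma(y)$ are incompatible have measure $o(1)$.

Its cost is

$$I_j(\sigma)=W_j\int_EP_j(\sigma(x))^{q_j}dx .$$

We will use the function $g_j(x)=\|x-\sigma(x)\|+P_j(\sigma(x))$. Since $q_j\le1$ and $W_jr_j^{q_j}=\mathcal O(L)$,

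$$W_j\int_Eg_j^{q_j}\le I_j(\sigma)+o(L).\tag{8}$$

For a square $B$, let $E_B$ be the set of points of $E\cap B$ at distance more than $3\Lambda r_j$ from $\partial B$. If $x\in E_B$, then $T_j(\sigma(x))$ lies in the interior of $B$.

**Lemma 10.** *For $j<m$ and each $j$-assignment $\sigma$, there is a $(j+1)$-assignment $\sigma'$ with*

$$I_j(\sigma)+\ell_{j+1}\ge(1-o(1))I_{j+1}(\sigma')-o(L).$$

*Proof.* Consider the grid squares $B\subseteq R$ of side $s=\sqrt{r_jr_{j+1}}$. The sets $E_B$ have total area $1-o(1)$. Call $B$ *full* if $\operatorname{Area}(E_B)\ge(1-\eta)s^2$. We let $\eta\to0$ so slowly that the full squares have total area $1-o(1)$, the factor in (7) is at most $1+\eta$, and the incompatible pairs have measure $o(\eta^2)$.

In each full square, choose a set $F_B\subseteq E_B$ of area $\eta s^2$ on which $P_{j+1}\circ\sigma$ is smallest. There is then a number $p_B\ge0$ such that $P_{j+1}\circ\sigma\le p_B$ on $F_B$ and $P_{j+1}\circ\sigma\ge p_B$ on $E_B\setminus F_B$.

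Suppose that $p_B>0$. Give each vertex $w$ of level $j$ in the interior of $B$ the weight $(1+\eta)c(w)/p_B$, and write the total weight as $s^2f$. By (7), the set $T_j(\sigma(x))$ is heavy for every $x\in E_B\setminus F_B$. Summing over these vertices $w$ and using Lemma 5 and (4), we obtain

$$\begin{aligned}W_j\int_{E_B}g_j^{q_j}+\sum_{w}c(w)&\ge s^2\left[(\alpha_{q_j}-2\eta)W_jf^{-q_j/2}+\frac{p_Bf}{1+\eta}\right]\\&\ge(1-\mathcal O(\eta))\,s^2W_{j+1}p_B^{q_{j+1}}.\end{aligned}\tag{9}$$

The final bound also holds when $p_B=0$.

Now choose $x_B\in F_B$ uniformly and independently, and put $\sigma'=\sigma(x_B)$ on each full square $B$. The expected measure of the incompatible pairs for $\sigma'$ is at most

$$s^2+\eta^{-2}o(\eta^2)=o(1),$$

where $s^2$ accounts for pairs in the same square. Fix an outcome that meets this bound. Since $s=o(r_{j+1})$, the map $\sigma'$ is a $(j+1)$-assignment. It satisfies $P_{j+1}\circ\sigma'\le p_B$ on $B$. Summing (9) and using (8) completes the proof. □

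The restriction of $\tau$ to the set where $\|x-\tau(x)\|\le\epsilon r_1$ is a $1$-assignment, and its cost is at most $\ell_1$. Repeated use of Lemma 10 gives an $m$-assignment $\sigma$ with

$$\ell_1+\dots+\ell_m\ge(1-o(1))I_m(\sigma)-o(L).\tag{10}$$

It remains to show that $I_m(\sigma)+\ell_{\rm top}\ge(C_D-o(1))L$. From here on, we write $q=q_m$.

### 4.4 The case $D=2m$: the star

Fix $k\ge2$ and sample $x_1,\dots,x_k$ independently and uniformly from $R$. With probability $1-o(1)$, all of them lie in $E$ and their images under $\sigma$ are pairwise compatible. Lemma 6 then provides a point $y$ with $\|x_i-y\|\le g_m(x_i)$ for all $i$. Taking expectations gives

$$\int_Eg_m^q\ \ge\ \mathbf E\min_y\frac1k\sum_{i=1}^k\|x_i-y\|^q-o(1).$$

The minimum is attained in $R$, because projection onto $R$ does not increase any of these distances. By the uniform law of large numbers, the expectation tends to $\min_y\int_R\|x-y\|^q\,dx$ as $k\to\infty$. Together with (8), this proves that $I_m(\sigma)\ge(C_D-o(1))L$.

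### 4.5 The case $D=2m+1$: the complete graph

Fix a small $\delta>0$ and consider the grid squares $B\subseteq R$ of side $\delta$. Define an effective hub density $f_B\in(0,\infty)$ by

$$\int_{E_B}g_m^q=\alpha_q\delta^2f_B^{-q/2}.$$

Let $\eta\to0$ slowly. Lemma 5 gives numbers $\kappa_B=(1-o(1))\delta^2f_B$ with the following property:

> (∗) If weights on the vertices make $T_m(\sigma(x))$ heavy for all $x\in E_B$ outside a set of area $\eta$, then their total is at least $\kappa_B$.

We claim that at least $\kappa_B\kappa_{B'}$ trunks join the interiors of any two distinct squares $B$ and $B'$.

Call $y\in E_{B'}$ *typical* if $\sigma(y)$ is compatible with $\sigma(x)$ for all $x\in E_B$ outside a set of area $\eta$. By Markov's inequality, the remaining points of $E_{B'}$ have area at most $\eta$.

For a typical $y$, give weight $1$ to each vertex inside $B$ that is joined by a trunk to $T_m(\sigma(y))$. Property (∗) shows that there are at least $\kappa_B$ such vertices. If $\deg_B(h)$ counts the trunks from $h$ to the interior of $B$, it follows that

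$$\sum_{h\in T_m(\sigma(y))}\deg_B(h)\ge\kappa_B .$$

Thus the weights $\deg_B(h)/\kappa_B$, on the vertices inside $B'$, make $T_m(\sigma(y))$ heavy for every typical $y$. A second use of (∗), now for $B'$, proves the claim.

Each of these trunks has length at least $\operatorname{dist}(B,B')$. By (8),

$$I_m(\sigma)+\ell_{\rm top}\ge(1-o(1))\left[\alpha_qW_m\sum_B\delta^2f_B^{-q/2}+\frac12\sum_{B,B'}\delta^4\operatorname{dist}(B,B')f_Bf_{B'}\right]-o(L).$$

Let $K_\delta$ be the kernel on the union of the squares that equals $\operatorname{dist}(B,B')$ on $B\times B'$. By (5), the bracket is at least $t^2\min J_{K_\delta}$.

As $\delta\to0$, the integral $\int K_\delta(x,y)f_q(y)\,dy$ converges uniformly to $\int_R\|x-y\|f_q(y)\,dy$, which is bounded away from zero. So the contraction of Lemma 2 for $K_\delta$ moves $f_q$ by an amount that tends to zero. Its ratio does not depend on $\delta$, and therefore its fixed point converges uniformly to $f_q$. Consequently $\min J_{K_\delta}\to J(f_q)$.

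Since $t^2J(f_q)=C_DL$, this completes the proofs of Proposition 9 and Theorem 3. □

### 4.6 Summary table

| $D$ | Backbone | $\gamma$ | $C_D$ |
|---|---|---|---|
| 2 | Star | $1$ | $\min_y\int_R\lVert x-y\rVert\,dx$ |
| 3 | Complete | $4/5$ | $\frac52(\alpha_1/2)^{4/5}\int_Rf_1^{-1/2}$ |
| 4 | Star | $2/3$ | $3(\alpha_1/2)^{2/3}\min_y\int_R\lVert x-y\rVert^{1/3}dx$ |
| 5 | Complete | $8/13$ | $\frac{13}2(\alpha_1/2)^{8/13}(\alpha_{1/3}/2)^{12/13}\int_Rf_{1/3}^{-1/6}$ |
| 6 | Star | $4/7$ | $7(\alpha_1/2)^{4/7}(\alpha_{1/3}/2)^{6/7}\min_y\int_R\lVert x-y\rVert^{1/7}dx$ |

Table 1: The first five cases of Theorem 3. The optimal length is asymptotic to $C_DN^\gamma$.

# Part II. Structural analysis

## 5 Nearly optimal solutions to (1)

**Theorem 11.** *Under the assumptions of Theorem 3, let $G$ be a $D$-hop sequence of networks with $\operatorname{len}(G)=(C_D+o(1))N^\gamma$.*

*(a) There are hub-and-spoke networks $G'$ of type $D$, containing almost all cities, such that the edges lying in exactly one of $G$ and $G'$ have total length $o(N^\gamma)$.*

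*(b) For odd $D$, these networks can be chosen so that their root sets $X$ satisfy*

$$\frac1t\sum_{v\in X}\delta_v\ \longrightarrow\ f_{q_m}(x)\,dx\quad\text{weakly},$$

*where $t=b_m^\gamma N^{\gamma/2}$ and $\delta_v$ is the unit mass at $v$. In particular, $|X|\sim t\int_Rf_{q_m}$.*

*Proof of (a).* Assign levels by Proposition 8, with $\Lambda=\log N$. At each vertex that has upward links, call one longest such link *primary* and the others *secondary*. The difference $\operatorname{len}(G)-\operatorname{len}^*(G)$ is at least a quarter of the total length of the secondary links. By Proposition 9, that total is at most $\zeta L$ for some $\zeta\to0$.

Choose $\Lambda'\to\infty$ with $\Lambda'\le\log N$ and $\zeta\Lambda'^3\to0$. Apply Proposition 8 again with $\Lambda'$, keeping only its conclusion about lengths. For almost all pairs, the $j$th edge of every $D$-edge path has length in $[r_j/\Lambda',\Lambda'r_j]$, for $j\le m$.

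There are at most $\zeta\Lambda'L/r_j$ secondary $j$-links in this range. For $j=1$, they leave at most $\zeta\Lambda'N=o(N)$ cities. For $j\ge2$, their number is at most $\zeta\Lambda'r_{j-1}^{-2}$, and a city whose path uses one is within $2\Lambda'r_{j-1}$ of its lower end. By (2), this again affects $o(N)$ cities. Thus almost all pairs are joined using only primary links and, for odd $D$, one trunk.

The primary links form a forest, since each vertex has at most one parent and that parent is one level higher. Consider the trees whose roots have level $m$. Let $p_v$ be the fraction of cities in the tree with root $v$.

For even $D$, we have $\max_vp_v\ge\sum_vp_v^2\ge1-o(1)$. We take $G'$ to be the tree containing the most cities.

For odd $D$, all but a fraction $\zeta'\to0$ of the ordered pairs of cities lie in trees with adjacent roots. Choose $\eta\to0$ with $\zeta'=o(\eta^2)$, and call a root *small* if $p_v<\eta r_m^2$. Let $a$ be the fraction of cities under small roots.

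There are $\mathcal O(L/\eta)$ edges of length at least $\eta$. Each such edge between small roots serves a fraction at most $2\eta^2r_m^4=2\eta^2/L$ of the pairs. Pairs served by shorter trunks are within distance $\eta+4\Lambda r_m=o(1)$ of each other, so they form a vanishing fraction. Hence

$$a^2\le\zeta'+\mathcal O(\eta)+o(1)=o(1).$$

Discard the trees with small roots. Each nonadjacent pair of remaining roots accounts for a fraction at least $\eta^2/L$ of the pairs of cities. So at most $\zeta'L/\eta^2=o(L)$ edges between these roots are missing. Each has bounded length, since the roots are within $o(1)$ of $R$. Add these edges, and let $G'$ consist of the remaining trees and the complete graph on their roots.

In both cases, $G'$ contains almost all cities and $\operatorname{len}(G'\setminus G)=o(L)$. Theorem 3(b) gives $\operatorname{len}(G')\ge(C_D-o(1))L$. Therefore

$$\operatorname{len}(G\setminus G')=\operatorname{len}(G)-\operatorname{len}(G')+\operatorname{len}(G'\setminus G)=o(L).\qquad\square$$

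*Proof of (b).* With the levels inherited from $G$, almost all pairs are compatible in $G'$. Applying (10) to $G'$ gives an $m$-assignment $\sigma$ with

$$I_m(\sigma)+\mathrm{CG}(X)\le(C_D+o(1))L.$$

Let $\nu_N=t^{-1}\sum_{v\in X}\delta_v$, and fix a grid of closed squares $B\subseteq R$ with small side $s$. Unit weights on $X\cap B$ make $T_m(\sigma(x))$ heavy for all $x\in B$ outside a set of area $o(1)$. Lemma 5, (8) and (5) yield

$$\frac2q\sum_Bs^2\left(\frac{\nu_N(B)}{s^2}\right)^{-q/2}+\frac12\iint\|x-y\|\,d\nu_N(x)\,d\nu_N(y)\le J(f_q)+o(1).\tag{11}$$

The first term keeps each $\nu_N(B)$ away from zero. Considering two squares at positive distance, we see that $\int\|x-y\|\,d\nu_N(y)$ is bounded away from zero uniformly in $x$. The second term then bounds the total mass of $\nu_N$.

The supports of the measures $\nu_N$ approach $R$, so every subsequence has a weak limit point $\nu$ on $R$. Let $f$ be the density of its absolutely continuous part. Since $\limsup\nu_N(B)\le\nu(B)$ along the convergent subsequence, inequality (11) passes to $\nu$. Letting $s\to0$ and using Lebesgue differentiation and Fatou's lemma, we find

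$$J(f)\le\frac2q\int_Rf^{-q/2}+\frac12\iint\|x-y\|\,d\nu(x)\,d\nu(y)\le J(f_q).$$

Lemma 2 forces $f=f_q$. A nonzero singular part would make the first inequality strict, so $\nu=f_q\,dx$. □

## 6 The case $D=3$

We first pass from a limit on hops to a limit on their average.

**Corollary 12.** *Let the cities be independent and uniform in $R$, and fix $D\ge2$. Suppose that the minimum number of hops between two cities, averaged over pairs, has expectation at most $D+o(1)$. Then $\mathbf E\operatorname{len}(G)\ge(C_D-o(1))N^\gamma$, and this bound is attained.*

*Proof.* Suppose that $\mathbf E\operatorname{len}(G)\le(C_D-c)L$ along a subsequence, for some $c>0$. Then $\operatorname{len}(G)/L$ is bounded in probability. Let $a_-$ and $a_+$ be the fractions of pairs that need fewer than $D$ hops and more than $D$ hops, respectively.

We have $a_-\to0$ in probability. Otherwise, we could select one outcome for each of infinitely many $N$ and contradict Proposition 8(i). The average number of hops is at least $D+a_+-Da_-$, so $\mathbf Ea_+\to0$.

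Selecting outcomes in the same way, Theorem 3(b) shows that $\operatorname{len}(G)\ge(C_D-c/2)L$ with probability tending to $1$. This is a contradiction.

The construction of Section 3 attains the bound, because its hubs are deterministic and $\mathbf E\sum_ud(u,X_1)=N\int_Rd(x,X_1)\,dx$. □

Now let $R$ be the unit square, and let $c_1$ be the mean distance between two uniform points of $R$. After rescaling, Aldous [1] defines the time of a journey as its length plus a fixed $\Delta>0$ for each transfer. His Conjecture 2 concerns networks on independent uniform cities whose expected average journey time is at most $2\Delta+c_1+o(1)$. It asserts that their expected length is at least $(\beta-o(1))N^{4/5}$, where

$$\beta=5\cdot2^{-9/5}c_1^{1/5}\alpha_1^{4/5}.$$

**Corollary 13.** *The optimal constant in Aldous's problem is $C_3$, and $C_3<\beta$. His conjecture is therefore false as stated, and it becomes true and sharp when $\beta$ is replaced by $C_3$.*

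*Proof.* The time constraint bounds the expected average number of hops by $3+o(1)$, so Corollary 12 applies. The networks of Section 3 meet the time constraint because their detours are $o(1)$.

We have $C_3=(\alpha_1/2)^{4/5}J(f_1)$. The minimum of $J$ over constant functions is $\frac52c_1^{1/5}$, which gives $\beta$ in place of $C_3$. No constant function solves (3), because $\int_R\|x-y\|\,dy$ is strictly convex in $x$. Uniqueness in Lemma 2 makes the inequality strict. □

Theorem 11 confirms Aldous's speculation about the core of a near-optimal network. Up to negligible changes, that core is a complete graph on $(1+o(1))(\alpha_1N/2)^{2/5}\int_Rf_1$ hubs.

Finally, we obtain the sharp asymptotics of problem (11) in [3].

**Corollary 14.** *For a convex region $R$ of unit area, as $\phi/\psi\to0$,*

$$\inf_X\left\{\phi\,\mathrm{CG}(X)+\psi\int_Rd(x,X)\,dx\right\}\sim C_3\,\phi^{1/5}\psi^{4/5}.$$

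*Proof.* Put $N=\lfloor\psi/\phi\rfloor$. Given $X$, join all of its points to one another and attach $N$ independent uniform cities to their nearest hubs. This network uses at most three hops and has expected length $\mathrm{CG}(X)+N\int_Rd(x,X)\,dx$. Corollary 12 gives the lower bound. The set $X_1$ of Section 3, for $D=3$, gives the upper bound. □

## 7 Conclusions

For evenly spread cities and any fixed hop limit, minimizing length over all planar geometric graphs, with crossings allowed, leads asymptotically to single allocation and a strict hierarchy. The backbone is a star or a complete graph according to the parity of the limit.

The proofs give no rate of convergence, and they do not cover a hop limit that grows with $N$. It would also be of interest to find the sharp constant when the average number of hops is bounded by a non-integer. In that problem only a fixed fraction of the pairs needs the faster service, so the error term in Lemma 5 no longer vanishes.
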